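\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newcommand{\ACal}{\mathcal{A}}
\newcommand{\XCal}{\mathcal{X}}
\newcommand{\KCal}{\mathcal{K}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\Wb}{\mathbf{W}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Bb}{\mathbf{B}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Fdel}{F_{\delta}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\nullS}{null}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Convergence of Smoothed Rank Minimization via a Scaling Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
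This paper revisits the recovery of a low-rank matrix from linear measurements by optimizing a smoothed rank function. Malek-Mohammadi, Babaie-Zadeh, Amini, and Jutten proved that, under the spherical section property, the global optimizers tend to the minimum rank solution as the smoothing vanishes. We give a proof of a few lines. Every feasible matrix that is not close to the solution can be scaled down into one compact set of matrices of larger rank, and the theorem follows because a positive continuous function on a compact set has a positive minimum.

The proof uses neither Weyl's inequality nor estimates on partial sums of singular values. It needs weaker hypotheses on both the measurements and the smoothing function. A separate short computation recovers the error bound obtained in the original proof, with a smaller constant.
\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{ow-rank} matrices have to be reconstructed from few linear measurements in system identification, collaborative filtering, and sensor localization. The underlying problem, affine rank minimization (ARM), is NP-hard, and it is commonly relaxed by putting the nuclear norm in place of the rank~\cite{RFP10}.

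A different relaxation is the smoothed rank function (SRF) of Malek-Mohammadi et al.~\cite{SRF14}, which is modeled on the smoothed $\ell_0$ method for sparse vectors~\cite{SL009}. It counts the small singular values of a matrix with a bump function of width $\delta$. The main theorem on SRF,~\cite[Thm.~4]{SRF14}, states that the global maximizers of this count converge, as $\delta\to0$, to a feasible matrix of rank $r$, provided that the measurement operator has the $\Delta$-spherical section property and $r<\Delta/2$.

The proof in~\cite{SRF14} has several stages. Partial sums of the singular values of a null-space element are estimated (Lemma~2 there), and the estimate is turned into a norm bound (Corollary~3). Next, the large singular values of a maximizer are counted, and the count is transferred to the error matrix through symmetric dilations and Weyl's inequality (Lemmas~3 and~4). Finally, a limit is taken in the inverse of the bump function. These results are reused in~\cite{ICRA14} for concave approximations of the rank. A shorter derivation of a related error bound, in terms of restricted isometry constants, appears in~\cite[Thm.~2]{Upper15}; it still combines a null-space estimate with Weyl's inequality for singular values.

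For one particular smoothing function, Zhao~\cite[Thm.~2.6]{Zhao12} had earlier shown by compactness that the optimizers accumulate at minimum rank solutions when the feasible set is \emph{bounded}. That result does not cover affine constraints. On an affine set the smoothed objective can favor matrices that escape to infinity, even when the minimum rank solution is unique (see the Appendix). Excluding this behavior is the real content of the SRF theorem.

In this work, we show that multiplying by a scalar is enough to exclude it, and that the same step proves convergence. Normalizing an unbounded family is a standard device in optimization~\cite{AT03}; our contribution is to observe that, with a suitable compact set, it replaces both the null-space estimates and the perturbation inequality. We keep two elementary ideas from~\cite{SRF14,SL009}: null-space elements have large rank, and a matrix with too many large singular values has a worse objective value than the true solution. Each is verified below in a line, and no result of the cited papers is assumed.

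Section~\ref{sec:form} fixes the notation and hypotheses, and Section~\ref{sec:idea} describes the idea. The theorem is proved in Section~\ref{sec:conv}, which also gives an explicit error bound. Section~\ref{sec:con} contains closing comments.

\section{Problem Formulation}\label{sec:form}

Given a linear operator $\ACal:\Rbb^{n_1\times n_2}\to\Rbb^m$ and a vector $\bb\in\Rbb^m$, the ARM problem asks for a matrix of least rank in
\begin{equation*}
\XCal=\{\Xb \mid \ACal(\Xb)=\bb\}.
\end{equation*}
We suppose that $\nullS(\ACal)\neq\{\mathbf{0}\}$, since otherwise $\XCal$ has at most one point and there is nothing to prove. Put $n=\min(n_1,n_2)$, and let $\sigma_1(\Xb)\geq\dots\geq\sigma_n(\Xb)$ be the singular values of $\Xb$; they depend continuously on $\Xb$. The nuclear norm $\|\Xb\|_*$ and the Frobenius norm $\|\Xb\|_F$ are the $\ell_1$- and $\ell_2$-norms of the vector of singular values.

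For $\delta>0$, the SRF relaxation is
\begin{equation}\label{eq:srf}
\max_{\Xb\in\XCal}\Fdel(\Xb),\qquad
\Fdel(\Xb)=\sum_{i=1}^n f\big(\sigma_i(\Xb)/\delta\big),
\end{equation}
where, throughout the paper, $f$ is as follows.

\begin{assumption}\label{as:f}
The function $f:[0,\infty)\to[0,1]$ satisfies $f(0)=1$ and $\lim_{x\to\infty}f(x)=0$.
\end{assumption}

In~\cite{SRF14}, $f$ is further required to be an even, unimodal, analytic function on $\Rbb$ that equals $1$ only at the origin and has $f''(0)<0$. Thus, every function admitted there is admitted here. The main example is the Gaussian $f(x)=e^{-x^2/2}$.

\section{The Main Idea}\label{sec:idea}

Let $\Xb_0\in\XCal$ have rank $r$. Each of its $n-r$ zero singular values contributes $1$ to the objective, so
\begin{equation}\label{eq:base}
\Fdel(\Xb_0)\geq n-r\quad\text{for all }\delta>0.
\end{equation}
A matrix with $r+1$ singular values much larger than $\delta$ cannot reach this value. Hence, it suffices to keep $\sigma_{r+1}$ away from zero on the part of $\XCal$ outside a small ball around $\Xb_0$.

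That region is unbounded. However, multiplying a matrix by $s\in(0,1]$ can only decrease its singular values, and
\begin{equation}\label{eq:scale}
s\Xb=s\Xb_0+s(\Xb-\Xb_0).
\end{equation}
The first term lies on the segment from $\mathbf{0}$ to $\Xb_0$, and $s$ can be chosen to put the second term on a fixed sphere in $\nullS(\ACal)$. A segment plus a sphere is compact. The scaled matrix need not be feasible, but only its singular values matter.

\section{Convergence Analysis}\label{sec:conv}

\subsection{The Convergence Theorem}

\begin{definition}[Spherical section property~\cite{DF10}]
The operator $\ACal$ has the $\Delta$-spherical section property if $\|\Wb\|_*^2\geq\Delta\|\Wb\|_F^2$ for all $\Wb\in\nullS(\ACal)$.
\end{definition}

For any matrix $\Wb$, the Cauchy--Schwarz inequality applied to the non-zero singular values gives
\begin{equation}\label{eq:cs}
\|\Wb\|_*^2\leq\rank(\Wb)\,\|\Wb\|_F^2.
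\end{equation}
Therefore, as noted in~\cite[Lem.~1]{SRF14}, the $\Delta$-spherical section property forces all non-zero null-space elements to have rank at least $\Delta$. When $r<\Delta/2$, it follows that
\begin{equation}\label{eq:null}
\rank(\Wb)>2r\quad\text{for all }\Wb\in\nullS(\ACal)\setminus\{\mathbf{0}\}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $f$ satisfy Assumption~\ref{as:f}, and let $\Xb_0\in\XCal$ have rank $r$. Suppose that $\ACal$ has the $\Delta$-spherical section property with $r<\Delta/2$ or, more generally, that~\eqref{eq:null} holds. Then, for any choice of maximizers $\Xb_\delta$ of~\eqref{eq:srf},
\begin{equation*}
\lim_{\delta\to0}\Xb_\delta=\Xb_0.
\end{equation*}
\end{theorem}

\begin{IEEEproof}
Fix $\epsilon>0$. By~\eqref{eq:null} and the subadditivity of rank, every matrix in the non-empty compact set
\begin{equation*}
\KCal=\{s\Xb_0+\Wb \mid 0\leq s\leq1,\ \ACal(\Wb)=\mathbf{0},\ \|\Wb\|_F=\epsilon\}
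\end{equation*}
has rank greater than $2r-r=r$. Hence, the continuous function $\sigma_{r+1}$ has a minimum $c>0$ on $\KCal$. Let $\delta$ be so small that $f(x)<1/(r+1)$ for all $x\geq c/\delta$.

Take any $\Xb\in\XCal$ with $\|\Xb-\Xb_0\|_F\geq\epsilon$, and put $s=\epsilon/\|\Xb-\Xb_0\|_F\leq1$. By~\eqref{eq:scale}, $s\Xb\in\KCal$, so $\sigma_{r+1}(\Xb)\geq\sigma_{r+1}(s\Xb)\geq c$. The first $r+1$ terms of $\Fdel(\Xb)$ thus add up to less than $1$, and~\eqref{eq:base} gives
\begin{equation}\label{eq:count}
\Fdel(\Xb)<1+(n-r-1)\leq\Fdel(\Xb_0).
\end{equation}
So $\Xb$ is not a maximizer. That is, $\|\Xb_\delta-\Xb_0\|_F<\epsilon$ for all sufficiently small $\delta$.
\end{IEEEproof}

\emph{Remark 1.} For recovering all matrices of rank at most $r$, condition~\eqref{eq:null} cannot be weakened. Indeed, by the usual uniqueness argument, a non-zero null-space element of rank at most $2r$ is the difference of two distinct matrices of rank at most $r$. These give the same $\bb$, and the maximizers cannot converge to both.

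\subsection{An Explicit Error Bound}

Theorem~\ref{thm:main} contains the whole statement of~\cite[Thm.~4]{SRF14}. The original proof also produces a rate in terms of $\Delta$, and we now show that this by-product can be obtained directly as well. The argument is independent of Theorem~\ref{thm:main}. It splits the error by an orthogonal projection, in the manner familiar from the analysis of nuclear norm minimization~\cite{RFP10}. For integers $k\geq0$, define
\begin{equation*}
a_k=\sup\{x\geq0 \mid f(x)\geq1/(k+1)\}.
\end{equation*}
These numbers are finite by Assumption~\ref{as:f}, and they are non-decreasing in $k$.

\begin{proposition}\label{prop:rate}
Let $\ACal$ have the $\Delta$-spherical section property, let $\Xb_0\in\XCal$ have rank $r$, and let $k\geq0$ be an integer with $k+r<\Delta$. Every $\Xb\in\XCal$ with $\Fdel(\Xb)\geq n-k$ satisfies
\begin{equation}\label{eq:rate}
\|\Xb-\Xb_0\|_F\leq\frac{(n-k)\,a_k\,\delta}{\sqrt{\Delta}-\sqrt{k+r}}.
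\end{equation}
\end{proposition}

\begin{IEEEproof}
By~\eqref{eq:cs}, $\Delta\leq n$, so $k<n$. Let $\Xb=\sum_{i=1}^n\sigma_i\ub_i\vb_i^T$ be a singular value decomposition. We have $\sigma_{k+1}\leq a_k\delta$, since otherwise $\Fdel(\Xb)<1+(n-k-1)$, as in~\eqref{eq:count}.

Let $\Pb$ be the orthogonal projection onto the span of $\ub_1,\dots,\ub_k$ and the columns of $\Xb_0$. The null-space element $\Wb=\Xb-\Xb_0$ can be written as
\begin{equation*}
\Wb=\Pb\Wb+\sum_{i>k}\sigma_i(\mathbf{I}-\Pb)\ub_i\vb_i^T.
\end{equation*}
Here, $\rank(\Pb\Wb)\leq k+r$ and $\|\Pb\Wb\|_F\leq\|\Wb\|_F$, while each term of the sum has nuclear norm at most $a_k\delta$. The triangle inequality and~\eqref{eq:cs} yield
\begin{equation*}
\sqrt{\Delta}\,\|\Wb\|_F\leq\|\Wb\|_*\leq\sqrt{k+r}\,\|\Wb\|_F+(n-k)a_k\delta,
\end{equation*}
which rearranges to~\eqref{eq:rate}.
\end{IEEEproof}

\begin{corollary}\label{cor:rate}
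Let $\ACal$ and $\Xb_0$ be as in Proposition~\ref{prop:rate}, with $r<\Delta/2$, and let $f$ be continuous. Then~\eqref{eq:srf} has a maximizer for every $\delta>0$, and each maximizer satisfies
\begin{equation*}
\|\Xb_\delta-\Xb_0\|_F\leq\frac{(n-r)\,a_r\,\delta}{\sqrt{\Delta}-\sqrt{2r}}.
\end{equation*}
\end{corollary}

\begin{IEEEproof}
The set $\{\Xb\in\XCal \mid \Fdel(\Xb)\geq n-r\}$ is closed, contains $\Xb_0$, and consists of matrices obeying~\eqref{eq:rate} with $k=r$. It is therefore compact, so $\Fdel$ attains its supremum over $\XCal$, and all maximizers lie in this set.
\end{IEEEproof}

\emph{Remark 2.} The functions admitted in~\cite{SRF14} are continuous and strictly decreasing on $[0,\infty)$, so the quantity $\alpha_\delta=\delta|f^{-1}(1/n)|$ used there equals $a_{n-1}\delta$. Taking $k=\lceil\Delta-1\rceil-r$ in Proposition~\ref{prop:rate} and using $a_k\leq a_{n-1}$ gives
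\begin{equation*}
\|\Xb-\Xb_0\|_F\leq\frac{n\alpha_\delta}{\sqrt{\Delta}-\sqrt{\lceil\Delta-1\rceil}},
\end{equation*}
which is the bound of~\cite[Lem.~3]{SRF14} under the same hypothesis on $\Xb$. For maximizers, Corollary~\ref{cor:rate} sharpens it, since $2r\leq\lceil\Delta-1\rceil$. In the Gaussian case, for example, the factor $\sqrt{2\ln n}$ becomes $a_r=\sqrt{2\ln(r+1)}$.

\section{Conclusion}\label{sec:con}

The convergence theorem for the smoothed rank function was derived from one scaling and the extreme value theorem. The proof uses only the absence of non-zero null-space elements of rank at most $2r$, together with the bounds $0\leq f\leq1$ and the values of $f$ at zero and infinity. The size of the spherical section constant matters only for making the error bound explicit. As in~\cite{SRF14}, these statements concern global maximizers and do not assert that a gradient method finds them.

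\appendix[Uniqueness Alone Does Not Give Convergence]

This example is not used in the proofs. It shows that the result for bounded feasible sets does not extend to affine sets without a further hypothesis. Let $f$ be the Gaussian, and let $\XCal$ be the affine line of $5\times5$ block diagonal matrices
\begin{equation*}
\Xb(t)=\diag\big(\Bb(t),\Bb(t),t\big),\quad
\Bb(t)=\begin{bmatrix}t&1\\1&0\end{bmatrix},\quad t\in\Rbb.
\end{equation*}
Since $\det\Bb(t)=-1$, the matrix $\Xb(0)$ has rank $4$ and all the others have rank $5$. The two singular values of $\Bb(t)$ have product $1$, and the larger lies between $|t|$ and $|t|+1$. Consequently, $\Fdel(\Xb(t))\to2$ as $|t|\to\infty$, for each fixed $\delta$. On any interval $|t|\leq T$, however,
\begin{equation*}
\Fdel(\Xb(t))\leq1+4f\Big(\frac{1}{(T+1)\delta}\Big)<2
\end{equation*}
once $\delta$ is small. Thus, although the minimum rank solution is unique, any given bounded set contains no maximizer for all sufficiently small $\delta$.

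\end{document}
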